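\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tree}{\mathrm{Tree}}

\begin{document}

\title{Nonstochastic Control with $o(T^{2/3})$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online control of an unknown linear dynamical system when an adversary chooses both the perturbations and the convex costs. The best known regret bound is the $O(T^{2/3})$ of Hazan, Kakade and Singh. In the same model we give a polynomial-time algorithm with regret $O(T^{2/3}(\log\log T)^{14}/\log T)$, and we show that $\Omega(T^{2/3}/\log T)$ is unavoidable. The minimax regret is therefore $T^{2/3}/(\log T)^{1-o(1)}$. If the adversary may also adapt the costs to past controls, the minimax regret is exactly of order $T^{2/3}$.
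\end{abstract}

\section{Introduction}
In the nonstochastic control problem of Hazan, Kakade and Singh \cite{hks}, a learner steers the system
\[ x_{t+1}=Ax_t+Bu_t+w_t \]
without knowing $A$ or $B$. An instance consists of the system, a bounded sequence of perturbations $w_t$, and a sequence of convex costs $c_t(x,u)$. The learner is compared with the best linear controller for that instance. The algorithm of \cite{hks} identifies the system from random inputs, commits to the estimate, and has regret $O(T^{2/3})$.

This rate comes from a simple balance. Accuracy $\eps$ takes $\eps^{-2}$ rounds of exploration, and acting on an $\eps$-accurate model costs $\eps T$. Later work obtained faster rates by restricting the costs or the perturbations, which leaves the following question.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{{\bf Question:} Can the regret be $o(T^{2/3})$ for an unknown system, arbitrary bounded perturbations and arbitrary convex costs?}}
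\medskip

We show that it can, and we find the best possible rate up to a power of $\log\log T$.

\begin{theorem}[Informal Statement]
In the model of \cite{hks}, a polynomial-time algorithm achieves
\[ \regret=O\Big(\frac{T^{2/3}}{\log T}\,(\log\log T)^{14}\Big), \]
with a constant polynomial in the system parameters. Every algorithm has regret $\Omega(T^{2/3}/\log T)$ on some instance.
\end{theorem}

The upper bound is the main contribution. The gain is logarithmic and appears only at very long horizons, and the lower bound shows that no larger power of $\log T$ can be gained. Our proof uses that the costs are part of the instance, as they are in the definition in \cite{hks}. This is necessary: against costs that adapt to past controls we prove a lower bound of $\Omega(T^{2/3})$, with no logarithmic loss.

\subsection{Technical Outline}
We can afford only about $N=T^{2/3}/\log T$ rounds of random inputs. They leave a model error $\eps=N^{-1/2}$, which is too large by a factor $\log^{3/2}T$. We therefore keep a small set of candidate models, run one controller for each, and play a weighted average of their recommendations. About $N$ times, we switch at a random moment from the average to one sampled controller. A switch costs $O(1)$ on average, yet it affects a long stretch of observations. Two ideas let us extract the missing factor from it.

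The first is to \emph{compare maxima}. Suppose a bounded sequence is raised by a tiny amount from a random time onward. We compare its maxima over windows before and after that time, at $d\approx\log T$ scales. Maxima over nested windows are monotone, so their increments sum to $O(1)$ and are typically $O(1/d)$. For averages, the corresponding bound is only $O(1/\sqrt d)$. Adding the $d$ comparisons improves the signal-to-noise ratio by $d^{3/2}$.

The second idea handles feedback. Under a wrong model, a switch does not add a fixed signal to the reconstructed perturbations. It maps them from $y$ to about $e^{\eps P}y$ for a linear filter $P$, and this may be a mere change of phase. We build a bounded statistic that records how soon the orbit $e^{sP}y$ leaves a ball, and a switch can only increase it. We then show that if the orbit stays in the ball, either the model error is harmless or $e^{sP}$ greatly amplifies some other signal. In the last case an isolated random input exposes the error.

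\subsection{Related Work}
\paragraph{Nonstochastic control:} For known systems, \cite{abhks} obtain $\tilde O(\sqrt T)$ regret by gradient descent over perturbation-based policies. For unknown systems, the $T^{2/3}$ rate of \cite{hks} was extended, up to logarithms, to partial observation \cite{ssh} and to learners with no stabilizing controller \cite{ch}. We use the parameterization of \cite{ssh}. Averaging the trajectories of several controllers by exponential weights is studied for known systems in \cite{xu}.

\paragraph{Faster rates in special cases:} Regret $\tilde O(\sqrt T)$ is attainable for unknown systems when the costs are strongly convex \cite{ssh,sim} or the perturbations are stochastic \cite{ph,cck1,cck2}. Whether it is attainable in general is asked in \cite{cck1}. We know of no earlier $o(T^{2/3})$ bound for the general problem.

\paragraph{Bandits with switching costs:} Random walks were used to hide the better arm in \cite{cds}. The multi-scale walk of \cite{ddkp} gives an $\Omega(T^{2/3}/\log T)$ lower bound, and \cite{ssnh} apply it to bandit optimization with memory. Our lower bounds adapt these constructions to control. The work closest to our upper bound is by Gan \cite{gan}, who shows that the bandit rate is $(T/\log T)^{2/3}$. His algorithm compares averages on the two sides of a randomly placed switch at all dyadic scales. We share that multi-scale comparison, while the use of maxima and the treatment of feedback are new here. Our smaller rate does not contradict his lower bound. The unknown here is a fixed pair of matrices, whereas the gap between two arms may vary freely over time.

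\paragraph{Elimination arguments:} Lemma~\ref{l:pot} is a variant of the $\ell_1$ elliptical potential bounds of \cite{lcsj,lnsj}.

\section{Problem Definition}
The state $x_t\in\reals^m$ starts at $0$. In round $t$ the learner sees $x_t$, chooses $u_t\in\reals^n$, and is then shown $c_t$. We use the model and assumptions of \cite{hks}, with $\kappa,G,W\ge1$ and $\gamma\in(0,1]$.

\begin{assumption}\label{a:1}
The sequences $\{w_t\}$ and $\{c_t\}$ are fixed before the interaction, and $\|w_t\|\le W$.
\end{assumption}

\begin{assumption}\label{a:2}
Each $c_t$ is convex. For every $D\ge1$, its subgradients on $\{\|x\|,\|u\|\le D\}$ have norm at most $GD$.
\end{assumption}

\begin{definition}[Strong Stability]
Let $\mathcal K$ be the set of matrices $K$ for which $A-BK=QRQ^{-1}$ with $\|R\|\le1-\gamma$ and $\|A\|,\|B\|,\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$.
\end{definition}

\begin{assumption}\label{a:3}
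The learner is given some $\KK\in\mathcal K$. With $A'=A-B\KK$, the matrix $C_k=[B,A'B,\dots,(A')^{k-1}B]$ has full row rank and $\|(C_kC_k^\top)^{-1}\|\le\kappa$.
\end{assumption}

\paragraph{Objective.} The regret is $\sum_{t\le T}c_t(x_t,u_t)$ minus the least total cost of a policy $u=-Kx$, $K\in\mathcal K$, run on the same perturbations.

\paragraph{Notation.} The \emph{parameters} are $\kappa,\gamma^{-1},k,m,n,G,W$. The symbols $\lesssim$ and $O(\cdot)$ hide a polynomial in the parameters, and $C$ denotes a sufficiently large such polynomial.

\section{Preliminaries}
Our algorithms begin with the identification procedure of \cite{hks}, which we call Phase 1.

\begin{theorem}[System Recovery; \cite{hks}]\label{t:pilot}
Let $\eps_0,\delta\in(0,1)$. After playing $u_t=-\KK x_t+\eta_t$, with independent uniform $\eta_t\in\{\pm1\}^n$, for $T_0\lesssim\eps_0^{-2}\log(2/\delta)$ rounds, one can efficiently compute a pair that lies within Frobenius distance $\eps_0$ of $(A,B)$ with probability at least $1-\delta$. In these rounds the states and controls are $O(1)$, and the regret is $O(T_0)$.
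\end{theorem}

We restart the clock after Phase 1 and write $u_t=-\KK x_t+v_t$. Set $z_t=(x_t,v_t)$ and $\tilde c_t(x,v)=c_t(x,v-\KK x)-c_t(0,0)$. Let $z^K=(x^K,v^K)$ be the trajectory of $K\in\mathcal K$ started from the learner's state. It is within $O((1-\gamma)^t)$ of the true benchmark trajectory, so using it changes the regret by $O(1)$.

Let $\xi_t$ be the state that would result from $v\equiv0$. This sequence is fixed once Phase 1 ends, and $\|\xi_t\|\lesssim1$. We rescale states and controls by a common known factor so that $\|\xi_t\|\le1/2$. This changes $G$ by a polynomial factor.

\subsection{Filters and Models}
A \emph{filter} $F=(F^{[0]},F^{[1]},\dots)$ acts on sequences by $(Fy)_t=\sum_{i<t}F^{[i]}y_{t-i}$. It is \emph{strictly causal} if $F^{[0]}=0$. Products of filters are compositions, and lags above $2T$ are discarded. We use two submultiplicative norms,
\[ \|F\|_1=\sum_i\|F^{[i]}\|\quad\le\quad\|F\|_*=\sum_ie^{\gamma i/4}\|F^{[i]}\|. \]

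A \emph{model} is a pair $\theta=(A_\theta,B_\theta)$ at Frobenius distance $r_\theta\le\gamma/(4\kappa^3)$ from $(A,B)$. Its response $\Psi^\theta$ is the strictly causal filter with coefficients $(A_\theta-B_\theta\KK)^{i-1}B_\theta$ for $i\ge1$. We write $\Psi$ for the true response, so $x=\xi+\Psi v$.

For $K\in\mathcal K$ we have $A_\theta-B_\theta K=QR_\theta Q^{-1}$ with $\|R_\theta-R\|\le2\kappa^3r_\theta\le\gamma/2$. Hence $\|R_\theta\|\le1-\gamma/2$ and $\|R_\theta^i-R^i\|\le i(1-\gamma/2)^{i-1}\|R_\theta-R\|$. Taking $K=\KK$ gives
\begin{equation}\label{e:model}
\|\Psi^\theta\|_*\lesssim1,\qquad\|\Psi^\theta-\Psi\|_*\lesssim r_\theta .
\end{equation}
Let $\mathcal M=\{M:\|M^{[i]}\|_F\le16\sqrt n\kappa^5(1-\gamma/2)^i\text{ for all }i\}$. Its members satisfy $\|M\|_*\lesssim1$. It contains the filter $M^{\theta,K}$ whose coefficients are $\KK-K$ at lag $0$ and $(\KK-K)(A_\theta-B_\theta K)^{i-1}B_\theta(\KK-K)$ at lag $i\ge1$. For any sequences $x',v',y$,
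\begin{equation}\label{e:youla}
x'=y+\Psi^\theta v'\ \text{ and }\ v'=(\KK-K)x'\qquad\Longrightarrow\qquad v'=M^{\theta,K}y .
\end{equation}
To see this, unroll the recursion $(x'-y)_{t+1}=(A_\theta-B_\theta K)(x'-y)_t+B_\theta(\KK-K)y_t$.

\subsection{Surrogate Controllers}
Each model runs gradient descent in the manner of \cite{abhks,ssh}, on the perturbations that it infers from the played trajectory $(x,v)$.

\begin{definition}
The surrogate controller of $\theta$ keeps filters $M_t^\theta\in\mathcal M$, with $M_1^\theta=0$, and computes
\[ \xi^\theta=x-\Psi^\theta v,\qquad v^\theta_t=(M^\theta_t\xi^\theta)_t,\qquad x^\theta=\xi^\theta+\Psi^\theta v^\theta,\qquad z^\theta_t=(x^\theta_t,v^\theta_t). \]
Let $g_t^\theta\in\partial\tilde c_t(z_t^\theta)$ and $Z^\theta(M)=(\xi^\theta+\Psi^\theta M\xi^\theta,\,M\xi^\theta)$. The filter $M^\theta_{t+1}$ is obtained by a projected gradient step on the affine function $M\mapsto\langle g_t^\theta,Z_t^\theta(M)\rangle$, with step size $(1-\gamma/2)^i/\sqrt T$ at lag $i$.
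\end{definition}

\section{The Algorithm}
Let $\Lambda=\log T$ and $\lambda=\log\Lambda$, and set
\begin{gather*}
N=T^{2/3}/\Lambda,\quad \eps=N^{-1/2},\quad d=\lfloor\tfrac1{20}\log_4T\rfloor,\quad \ell=4^d,\quad L=\ell^2,\quad \bar b=\lceil T/L\rceil,\quad q=N/\bar b,\\
J=\lceil7\lambda\rceil,\qquad h=\lceil16J\lambda/\gamma\rceil,\qquad \nu=e^{-14h^2}.
\end{gather*}
Call $T$ \emph{large} if $\Lambda$ exceeds a sufficiently large polynomial in the parameters. Then each of the finitely many polynomials in $\lambda$ and the parameters that occur below is at most $\Lambda$. In particular,
\begin{equation}\label{e:large}
\max\{\eps,\,1/\ell,\,e^{-d/128}\}\le\nu,\qquad e^{-h^2}\le\Lambda^{-20},\qquad L/\sqrt T\le\eps\le1/L,\qquad q\le1/2,\qquad d>32 .
\end{equation}

\paragraph{Blocks and cells.} Phase 2 consists of $\bar b$ \emph{blocks} of $L$ rounds, padded at the end with zero costs and perturbations. A block consists of $4^d$ \emph{cells} of $\ell$ rounds. For a cell $I$, let $y_I$ be the restriction of $y$ to $I$, with norm $|y_I|=\ell^{-1}\sum_{t\in I}\|y_t\|$. A filter acts on $y_I$ by treating all earlier entries as zero. Thus
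\begin{equation}\label{e:cell}
|Fy_I|\le\|F\|_1|y_I|,\qquad |(Fy)_I-Fy_I|\le\frac1\ell\sum_ii\|F^{[i]}\|\,\sup_t\|y_t\|\lesssim\nu\|F\|_*\sup_t\|y_t\| .
\end{equation}

\paragraph{The tree statistic.} Label the cells of a block by $\{1,2,3,4\}^d$ in lexicographic order, and view them as the leaves of a tree. Given values $Y_I\in[0,2]$ on the leaves, let $Y_a$ be the largest value below the node $a$. Let $\psi$ be the projection of $\reals$ onto $[-1,1]$. For a leaf $\tau$ with prefixes $\tau_{<j}$, define
\[ \Tree(Y,\tau)=\frac1{\sqrt d}\sum_{j=1}^d\big(\one[\tau_j=2]-\one[\tau_j=4]\big)\,\psi\Big(\frac d{64}\big(Y_{\tau_{<j}3}-Y_{\tau_{<j}1}\big)\Big). \]

\paragraph{Tests.} Algorithm~\ref{alg:main} keeps a distribution $p_b$ on a finite set $\Theta$ of models. Let $M^\theta_{(b)}$ be the filter of $\theta$ at the start of block $b$, and put
\[ \bar M_b=\E_{\theta\sim p_b}M^\theta_{(b)},\qquad\Gamma_b^\theta=M^\theta_{(b)}-\bar M_b . \]
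A \emph{test} is a triple $(\theta,\theta',S)$ with $\theta,\theta'\in\Theta$ and $S$ a power of two in $[1,\Lambda^2]$. It gathers evidence against $\theta$ in favor of $\theta'$. Let $\iota=\log(8\cdot\#\text{tests}/\delta)$.

\begin{algorithm}[ht]
\caption{Control with rare switches.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Phase 1.} Apply Theorem~\ref{t:pilot} with accuracy $\eps/C$ and failure probability $\delta/4$.
\STATE Let $\Theta$ be a cubic grid that is an $(\eps\nu/C)$-net of the ball of radius $\eps/C$ around the estimate.
\STATE \textbf{Phase 2.} Let $p_1$ be uniform on $\Theta$, and run the surrogate controllers of all $\theta\in\Theta$.
\FOR{$b=1,\dots,\bar b$}
\STATE Make $b$ a \emph{switch} block with probability $q$, a \emph{pulse} block with probability $q$, and \emph{ordinary} otherwise.
\STATE Independently draw $\sigma\sim p_b$, and uniformly draw a cell $\tau$ and a round $t_0$ of the block and $\eta\in\{\pm1\}^n$.
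\FOR{each round $t$ of the block}
\STATE Let $\pi_t$ be the point mass at $\sigma$ if $b$ is a switch block and $t$ is in cell $\tau$ or later. Otherwise let $\pi_t=p_b$.
\STATE Play $v_t=\E_{\theta\sim\pi_t}v_t^\theta$, adding $\eta$ if $b$ is a pulse block and $t=t_0$.
\ENDFOR
\STATE Compute the score $F_b(\theta,\theta',S)$ of every test by Algorithm~\ref{alg:score}.
\STATE Eliminate all $\theta$ with $\max_{\theta',S}\sum_{b'\le b}F_{b'}(\theta,\theta',S)>5\iota\sqrt N$, unless no model would remain.
\STATE On the remaining models, set $p_{b+1}(\theta)\propto p_b(\theta)\exp\big(-(TL)^{-1/2}\sum_{t\in\text{block }b}\tilde c_t(z^\theta_t)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Score of the test $(\theta,\theta',S)$ in block $b$.}\label{alg:score}
\begin{algorithmic}
\STATE Set $\Delta=(\Psi^{\theta'}-\Psi^\theta)/\eps$, \ $P=\Delta\Gamma_b^\sigma$, \ $S_0=\min\{S,\|P^J\|_1^{-1/J}\}$ and $S_1=6h^2S_0$.
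\STATE With $\mathcal G=\{0,\eps,2\eps,\dots\}$, define
\[ \Phi(y)=\max_{s\in\mathcal G}\big[\min\{|e^{sP}y|,4\}-2-s/S_1\big]_+ . \]
\STATE \textbf{Ordinary block:} return $0$.
\STATE \textbf{Switch block:} return $\Tree(Y,\tau)$, where $Y_I=\Phi(\xi^\theta_I)$.
\STATE \textbf{Pulse block:} choose $s\in\mathcal G\cap[0,S_1]$, a lag $i\le h$ and a position $(r,j)$ for which the entry $g=((e^{sP}\Delta)^{[i]})_{rj}$ is largest in absolute value. Let $I$ be the cell of $t_0$. If $t_0+i\notin I$, return $0$. Otherwise return $\mathrm{sign}(g)\,\eta_j\,\psi(X/10)$, where $X$ is coordinate $r$ of $(e^{sP}\xi^\theta_I)_{t_0+i}$.
\end{algorithmic}
\end{algorithm}

We have $\log|\Theta|\lesssim h^2$, so $|\Theta|\le T^{1/100}$ for large $T$. The exponential of a strictly causal filter is a finite sum at each lag, and only $s<2S_1$ matters in $\Phi$. The algorithm therefore uses $\poly(T,m,n)$ arithmetic operations and evaluations of costs and subgradients.

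\begin{theorem}\label{t:main}
Let Assumptions \ref{a:1}, \ref{a:2} and \ref{a:3} hold, and let $T\ge16$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg:main} if $T$ is large, and the algorithm of Theorem~\ref{t:single} otherwise. With probability at least $1-\delta$,
\[ \regret\le\poly(\kappa,\gamma^{-1},k,m,n,G,W)\cdot\frac{T^{2/3}(\log\log T)^{14}}{\log T}\cdot\log\frac2\delta . \]
\end{theorem}

For short horizons we commit to a single model. Our analysis of that algorithm also adapts to curvature. The rate $\tilde O(\sqrt T/\alpha)$ for $\alpha$-strongly convex costs is due to \cite{sim}.

\begin{theorem}\label{t:single}
Let Assumptions \ref{a:1}, \ref{a:2} and \ref{a:3} hold, except that $c_t$ may depend on past controls. Suppose $c_t(x,u)-\frac\alpha2\|u+\KK x\|^2$ is convex for a known $\alpha\in[0,1]$; the value $\alpha=0$ is always allowed. Then Phase 1, followed by the surrogate controller of the estimate, has regret $O(\min\{T^{2/3},\sqrt{T/\alpha}\}\log(2/\delta))$ with probability at least $1-\delta$.
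\end{theorem}

\section{Regret Analysis}\label{s:regret}
When analyzing Algorithm~\ref{alg:main}, we assume that $T$ is large and condition on the success of Phase 1. By \eqref{e:model},
\[ \|\Psi^\theta-\Psi\|_*\le\eps\ \text{ for all }\theta\in\Theta,\qquad\|\Psi^{\theta^*}-\Psi\|_*\le\eps\nu\ \text{ for some }\theta^*\in\Theta . \]
Put $\Delta^\theta=(\Psi^{\theta^*}-\Psi^\theta)/\eps$, so that $\|\Delta^\theta\|_*\le2$. For a block $b$ and $\sigma\in\Theta$, define the seminorm
\[ \|\Delta\|_{b,\sigma}=4^{-d}\sum_{I\subset\text{block }b}|\Delta\Gamma_b^\sigma\xi_I| . \]
It measures a model error along the direction in which controller $\sigma$ departs from the average. The next theorem, proved in Section~\ref{s:id}, supplies the factor $\Lambda^{-3/2}$.

\begin{theorem}[Refined Recovery]\label{t:elim}
With probability at least $1-\delta/4$, the model $\theta^*$ is never eliminated and
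\[ \mathrm{Err}:=\frac1{\bar b}\sum_b\E_{\theta\sim p_b}\|\Delta^\theta\|_{b,\theta}\lesssim\lambda^{14}\Lambda^{-3/2}\log(2/\delta). \]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $T$ is not large then $\Lambda\lesssim1$, and Theorem~\ref{t:single} with $\alpha=0$ gives the claim. Let $T$ be large. Phase 1 contributes $O(N\log(2/\delta))$ to the regret. Let $N'$ be the number of switch and pulse blocks. By a Chernoff bound, $N'\lesssim N\log(2/\delta)$ with probability $1-\delta/4$. We work on this event and that of Theorem~\ref{t:elim}.

Let $b(t)$ be the block of round $t$. The regret of Phase 2 against $K$ is the sum of
\begin{align*}
R_1&=\sum_t\big(\tilde c_t(z_t)-\E_{\theta\sim\pi_t}\tilde c_t(z_t^\theta)\big),&
R_2&=\sum_t\big(\E_{\theta\sim\pi_t}\tilde c_t(z_t^\theta)-\E_{\theta\sim p_{b(t)}}\tilde c_t(z_t^\theta)\big),\\
R_3&=\sum_t\big(\E_{\theta\sim p_{b(t)}}\tilde c_t(z_t^\theta)-\tilde c_t(z_t^{\theta^*})\big),&
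R_4&=\sum_t\big(\tilde c_t(z_t^{\theta^*})-\tilde c_t(z_t^K)\big).
\end{align*}
All these points and costs are $O(1)$ by Lemma~\ref{l:bound}. Lemma~\ref{l:sim} gives $R_1\lesssim N+N'+\eps T\cdot\mathrm{Err}$. Since $\eps T=N\Lambda^{3/2}$, this is $O(N\lambda^{14}\log(2/\delta))$.

Only switch blocks contribute to $R_2$. Lemma~\ref{l:bound} and $L/\sqrt T\le\eps$ show that, for $t$ in block $b$,
\begin{equation}\label{e:frozen}
\xi_t^\theta=\xi_t+O(\eps),\qquad v_t^\theta=(M^\theta_{(b)}\xi)_t+O(\eps).
\end{equation}
Hence $z_t^\theta$ is within $O(\eps)$ of a vector that is determined before the draws of block $b$. Substituting these vectors changes the contribution of a switch block by $O(L\eps)=O(1)$. After the substitution, the contribution is $O(L)$ and has conditional mean zero, because the costs are fixed and $\sigma\sim p_b$ is independent of $\tau$. By Azuma's inequality, $R_2\lesssim N'+\sqrt{TL\log(2/\delta)}$ with probability $1-\delta/4$.

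Exponential weights with rate $\mu$, on $\bar b$ losses of size $O(L)$, has regret at most $\mu^{-1}\log|\Theta|+O(\mu L^2\bar b)$ \cite{cl}. Eliminations only decrease the total weight, so the same proof applies against any model that survives. Thus $R_3\lesssim h^2\sqrt{TL}$.

Finally, convexity and Lemma~\ref{l:rel} give $R_4\lesssim\sqrt T+\eps\nu T\lesssim N$. Since $h^2\sqrt{TL}\le h^2T^{0.55}\lesssim N$, the four bounds add up to the claim.
\end{proof}

The first lemma keeps all trajectories bounded.

\begin{lemma}\label{l:bound}
Suppose $\|\Psi^\theta-\Psi\|_*\le\eps\le1/C$ for every model in use, and each $v_t$ is within $\sqrt n$ of the convex hull of the $v_t^\theta$. Then $\|\xi_t^\theta\|\le1$ and
\[ \|z_t\|,\|z_t^\theta\|,\|g_t^\theta\|\lesssim1,\qquad\|\xi_t^\theta-\xi_t\|\lesssim\eps,\qquad\|M^\theta_{t+1}-M_t^\theta\|_*\lesssim T^{-1/2}. \]
\end{lemma}
\begin{proof}
We have $\xi^\theta=\xi+(\Psi-\Psi^\theta)v$, and $\Psi-\Psi^\theta$ is strictly causal. Suppose $\|\xi_s^\theta\|\le1$ for all $\theta$ and all $s<t$. Then $\|v_s\|\lesssim1$ for $s<t$, so $\|\xi^\theta_t-\xi_t\|\lesssim\eps$, and this is at most $1/2$. The induction continues, and the bounds on $z_t,z_t^\theta,g_t^\theta$ follow. The gradient with respect to each $M^{[i]}$ is then $O(1)$. So that coefficient moves by $O((1-\gamma/2)^i/\sqrt T)$ in a round.
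\end{proof}

A model error is paid for only to the extent that the played inputs differ from those of the benchmark.

\begin{lemma}[Relative Error]\label{l:rel}
In the setting of Lemma~\ref{l:bound}, over at most $2T$ rounds, every $\theta$ and every $K\in\mathcal K$ satisfy
\[ \sum_t\langle g_t^\theta,z_t^\theta-z_t^K\rangle\lesssim\sqrt T+\|\Psi^\theta-\Psi\|_1\sum_t\|v_t-v_t^K\| . \]
\end{lemma}
\begin{proof}
Let $M=M^{\theta,K}$. Projected gradient descent with step $\mu$ and gradients of size $O(1)$, on a set of diameter $D$, has regret $O(D^2/\mu+\mu T)$ \cite{zink}. The losses are affine and $\mathcal M$ is a product over lags. We apply the bound at each lag and sum, which gives
\[ \sum_t\langle g_t^\theta,Z_t^\theta(M_t^\theta)-Z_t^\theta(M)\rangle\lesssim\sum_i(1-\gamma/2)^i\sqrt T\lesssim\sqrt T . \]
Moreover $\|z_t^\theta-Z_t^\theta(M_t^\theta)\|\le\sum_i\|(\Psi^\theta)^{[i]}\|\,\|M^\theta_{t-i}-M^\theta_t\|_1\lesssim T^{-1/2}$.

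Now set $y=\xi^\theta+(\Psi-\Psi^\theta)(v^K-v)$. Then $x^K=\xi+\Psi v^K=y+\Psi^\theta v^K$. By \eqref{e:youla}, $z^K=(y+\Psi^\theta My,My)$, which is $Z^\theta(M)$ with $y$ in place of $\xi^\theta$. Therefore
\[ \sum_t\|Z_t^\theta(M)-z_t^K\|\lesssim\sum_t\|y_t-\xi_t^\theta\|\le\|\Psi^\theta-\Psi\|_1\sum_t\|v_t-v_t^K\| .\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:single}]
In this proof let $\eps=\max\{T^{-1/3},(\alpha/T)^{1/4}\}/C$. Choose the accuracy of Phase 1 so that the estimate $\theta$ has $\|\Psi^\theta-\Psi\|_*\le\eps$. Playing $v=v^\theta$ gives $z=z^\theta$. With $r_t=\|v_t-v_t^K\|\lesssim1$, the curvature assumption and Lemma~\ref{l:rel} give
\[ \sum_t\big(\tilde c_t(z_t)-\tilde c_t(z_t^K)\big)\le O(\sqrt T)+\sum_t\Big(O(\eps)r_t-\frac\alpha2r_t^2\Big)\lesssim\sqrt T+T\min\{\eps,\eps^2/\alpha\}. \]
This holds for every realized cost sequence. Phase 1 adds $O(\eps^{-2}\log(2/\delta))$.
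\end{proof}

The last lemma of this section compares the played trajectory with the average of the surrogate ones.

\begin{lemma}[Simulation Lemma]\label{l:sim}
Algorithm~\ref{alg:main} satisfies $R_1\lesssim N+N'+\eps T\cdot\mathrm{Err}$.
\end{lemma}
\begin{proof}
Jensen's inequality and Assumption~\ref{a:2} give $R_1\lesssim\sum_t\|\E_{\theta\sim\pi_t}z_t^\theta-z_t\|$. From the definitions,
\begin{equation}\label{e:split}
x^\theta-x=\Psi^\theta(v^\theta-v)=\Psi^{\theta^*}(v^\theta-v)-\eps\Delta^\theta(v^\theta-v).
\end{equation}
Eliminations occur in at most $|\Theta|$ blocks, and in the others $\|p_{b+1}-p_b\|_1\lesssim\sqrt{L/T}$. Hence
\[ \sum_t\|\pi_{t+1}-\pi_t\|_1\lesssim N'+|\Theta|+\sqrt{T/L}\lesssim N+N' . \]
For each lag $i\ge0$ we have $\|\E_{\theta\sim\pi_t}v^\theta_{t-i}-v_{t-i}\|\lesssim\|\pi_t-\pi_{t-i}\|_1+\one[\text{pulse at }t-i]$. Its sum over $t$ is $O((i+1)(N+N'))$. So the control coordinates and the first term of \eqref{e:split} contribute $O(N+N')$.

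The second term of \eqref{e:split} contributes $O(\eps L)=O(1)$ in each switch or pulse block. In a cell $I$ of an ordinary block $b$, \eqref{e:frozen} and \eqref{e:cell} give $|(\Delta^\theta(v^\theta-v))_I|\le|\Delta^\theta\Gamma_b^\theta\xi_I|+O(\nu)$. The ordinary blocks thus contribute $O(\eps T(\mathrm{Err}+\nu))$, and $\eps T\nu\le N$.
\end{proof}

\section{System Identification via Rare Switches}\label{s:id}
This section proves Theorem~\ref{t:elim}. Fix a block $b$ and a model $\theta$. Let $v^0_t=v_t$ before the block and $v^0_t=(\bar M_b\xi)_t$ inside it, and set
\[ y=y^{b,\theta}=\xi+\eps\Delta^\theta v^0 . \]
This approximates what $\theta$ would infer if the block were ordinary. It does not depend on the draws of block $b$. It satisfies $\|y_t-\xi_t\|\lesssim\eps$, and so $\|y_t\|\le1$. Define
\[ \rho_b(\theta,S)=\Pr\big(|\Delta^\theta\Gamma_b^\sigma y_I|>20J^2/S\big), \]
where $\sigma\sim p_b$ and $I$ is a uniform cell of the block. Let $\E_b$ be the expectation given the history before block $b$.

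\begin{lemma}[One Block]\label{l:block}
Every score $F=F_b(\theta,\theta',S)$ satisfies $|F|\le\sqrt d$ and $\E_bF^2\le5q$. If $\theta=\theta^*$, then $\E_bF\le q\eps$. If $\theta'=\theta^*$, then
\[ \E_bF\ge q\eps\Big(\frac{d^{3/2}}{3072h^2S}\,\rho_b(\theta,S)-1\Big). \]
\end{lemma}

Steps 1--3 below prove this lemma. We first deduce the theorem from it and from Step 4.

\begin{proof}[Proof of Theorem~\ref{t:elim}]
We use Freedman's inequality \cite{freedman}: a martingale with increments bounded by $a$ and total conditional variance at most $V$ ever leaves $[-s,s]$ with probability at most $2\exp(-s^2/(2V+2as/3))$. Apply it to each test with $a=2\sqrt d\le\sqrt N$, $V=5N$ and $s=4\iota\sqrt N$. The bound is at most $2e^{-\iota}$. So with probability $1-\delta/4$, every cumulative score stays within $4\iota\sqrt N$ of the sum of its conditional means.

Since $\bar bq\eps=\sqrt N$, the cumulative scores against $\theta^*$ never exceed $5\iota\sqrt N$, and $\theta^*$ survives. Now let $\theta$ be in the support of $p_b$. The conditional means of the test $(\theta,\theta^*,S)$ over earlier blocks sum to at most $9\iota\sqrt N$. By Lemma~\ref{l:block},
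\begin{equation}\label{e:rho}
\frac1{\bar b}\sum_{b'<b}\frac{\rho_{b'}(\theta,S)}S\lesssim\frac{\iota h^2}{\Lambda^{3/2}}\qquad\text{for every scale }S .
\end{equation}
Any number $0\le a\lesssim1$ satisfies $a\lesssim J^2\Lambda^{-2}+J^2\sum_SS^{-1}\one[a>20J^2/S]$. To see this, consider the smallest $S$, if any, whose indicator is one. Apply this to $a=|\Delta^\theta\Gamma_{b'}^\sigma y^{b',\theta}_I|$, which is within $O(\eps)$ of $|\Delta^\theta\Gamma_{b'}^\sigma\xi_I|$. There are $O(\lambda)$ scales, and $J\lesssim\lambda$, $h\lesssim\lambda^2$ and $\iota\lesssim\lambda^4\log(2/\delta)$. So \eqref{e:rho} gives
\[ \sum_{b'<b}\E_{\sigma\sim p_{b'}}\|\Delta^\theta\|_{b',\sigma}\le\beta:=C\bar b\,\lambda^{11}\Lambda^{-3/2}\log(2/\delta). \]
Truncating $\Delta^\theta$ to lags at most $h$ changes each seminorm by $O(e^{-\gamma h/4})\le\Lambda^{-2}$. The truncations thus satisfy the same bound with $2\beta$. They are vectors in $\reals^{mnh}$, and Lemma~\ref{l:pot} applies to them with $R^2=\Lambda$. It yields $\bar b\cdot\mathrm{Err}\lesssim h\lambda\beta$, which is the claim.
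\end{proof}

\subsection{Step 1: Detecting a Shift from Maxima}

\begin{lemma}\label{l:tree}
Let $d>32$, let $\tau$ be a uniform leaf, and let $Y,Y'$ be fixed arrays with values in $[0,2]$.
\begin{enumerate}
\item $\Tree(Y,\tau)$ has mean zero, second moment at most $1$, and absolute value at most $\sqrt d$. It is $d^{3/2}$-Lipschitz in $Y$ for the supremum norm.
\item Let $0\le\zeta\le32/d$. Suppose $Y'\ge Y$, and $Y'_I\ge Y_I+\zeta$ whenever $Y_I>0$. Let $Y^\tau$ equal $Y$ before $\tau$ and $Y'$ from $\tau$ on. If a fraction $\rho$ of the leaves have $Y_I\ge1$, then
\[ \E\,\Tree(Y^\tau,\tau)\ge\frac{\zeta d^{3/2}}{512}\big(\rho-e^{-d/128}\big). \]
\end{enumerate}
\end{lemma}
\begin{proof}
The digits of $\tau$ are independent and uniform. So the $d$ summands are martingale differences bounded by $1$. Each is $(d/32)$-Lipschitz in $Y$. This proves the first part.

For the second part, fix $j$ and condition on $a=\tau_{<j}$. If $\tau_j=2$, the child $a1$ lies wholly before $\tau$ and the child $a3$ wholly after it. If $\tau_j=4$, both lie before $\tau$. The $j$th summand therefore has conditional mean
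\begin{equation}\label{e:gain}
\frac14\Big[\psi\Big(\frac d{64}(Y'_{a3}-Y_{a1})\Big)-\psi\Big(\frac d{64}(Y_{a3}-Y_{a1})\Big)\Big]\ \ge\ 0 .
\end{equation}
Call $a$ \emph{flat} if each of its four children has $Y$-value at least $Y_a-32/d$. Suppose $a$ is flat and $Y_a\ge1$. Then $Y_{a3}>0$, so $Y'_{a3}\ge Y_{a3}+\zeta$. The second argument of $\psi$ lies in $[-\frac12,\frac12]$, and $\zeta d/64\le\frac12$. Hence \eqref{e:gain} is at least $\zeta d/256$.

Along the path from the root to $\tau$, the values $Y_a$ are nonincreasing and lie in $[0,2]$. So at most $d/16$ steps lower the value by more than $32/d$. From a node that is not flat, such a step has conditional probability at least $1/4$. If the path has $d/2$ or more such nodes, the number of these steps falls short of the sum of their conditional probabilities by at least $d/16$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-d/128}$.

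Thus, with probability at least $\rho-e^{-d/128}$, the leaf $\tau$ has $Y_\tau\ge1$ and at least $d/2$ flat ancestors. All these ancestors have $Y_a\ge1$. Summing \eqref{e:gain} over $j$ and dividing by $\sqrt d$ gives the claim.
\end{proof}

\subsection{Step 2: Escape or Amplification}
We use Markov's polynomial inequality \cite{be}: a real polynomial $f$ of degree at most $j$ satisfies $\max_{[0,s]}|f'|\le(2j^2/s)\max_{[0,s]}|f|$. By duality it also holds for polynomials with values in a normed space.

\begin{lemma}\label{l:flow}
Let $P,S_1,\Phi,g$ be as in Algorithm~\ref{alg:score}, and let $y$ be a sequence on a cell with $|y|\le1$.
\begin{enumerate}
\item $\|e^{sP}\|_1\le e^{13h^2}$ for $0\le s\le2S_1$. The function $\Phi$ takes values in $[0,2]$ and is $e^{13h^2}$-Lipschitz.
\item $\Phi(e^{\eps P}y)\ge\Phi(y)$. If $\Phi(y)>0$, then $\Phi(e^{\eps P}y)\ge\Phi(y)+\eps/(6h^2S)$.
\item If $|Py|>20J^2/S$ and $\Phi(y)<1$, then $|e^{sP}y|<4$ for all $s\in\mathcal G\cap[0,S_1]$, and $|g|\ge\Lambda^2$.
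\end{enumerate}
\end{lemma}
\begin{proof}
Since $\|P\|_*\lesssim1$, we have $\|P\|_*\le\Lambda$ and $\Lambda^{-1}\le S_0\le\Lambda^2$.

\emph{Part 1.} From $\|P^J\|_1\le S_0^{-J}$ we get $\|P^j\|_1\le S_0^{-j}(\Lambda S_0)^{j\bmod J}\le\Lambda^{3J}S_0^{-j}$. Hence $\|e^{sP}\|_1\le\Lambda^{3J}e^{s/S_0}\le e^{13h^2}$. The terms of $\Phi$ with $s\ge2S_1$ vanish, and the Lipschitz bound follows.

\emph{Part 2.} There is nothing to prove if $\Phi(y)=0$. Otherwise the maximum is attained at some $s\ge\eps$, because the term $s=0$ vanishes. The term $s-\eps$ of $\Phi(e^{\eps P}y)$ equals $\Phi(y)+\eps/S_1$, and $S_1\le6h^2S$.

\emph{Part 3.} A grid point $s\le S_1$ with $|e^{sP}y|\ge4$ would give $\Phi(y)\ge1$. This proves the first assertion.

We next show that $S_0<S$. Suppose instead that $S_0=S$. Then $\|P^J\|_1\le S^{-J}$, and $|e^{sP}y|\le4e^{\eps\Lambda}\le5$ for all real $s\in[0,S]$. By Taylor's formula, $f(s)=\sum_{j<J}s^jP^jy/j!$ is within $5S^J\|P^J\|_1/J!\le5$ of $e^{sP}y$ on $[0,S]$. So $|f|\le10$ there. Markov's inequality gives $|Py|=|f'(0)|\le20J^2/S$, a contradiction.

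Consequently $\|P^J\|_1=S_0^{-J}\ge\Lambda^{-2J}$. The lags above $h$ contribute at most $e^{-\gamma h/4}\Lambda^J\le\Lambda^{-3J}$ to this norm, so the other lags contribute at least $S_0^{-J}/2$. Now $P^J=(P^{J-1}\Delta)\Gamma_b^\sigma$, and $2h\sqrt{mn}\,\|\Gamma_b^\sigma\|_1\le\Lambda$. Hence, for some $i\le h$, some entry of $(P^{J-1}\Delta)^{[i]}$ has absolute value at least $S_0^{-J}/\Lambda$.

Let $\varphi(s)$ be the same entry of $(e^{sP}\Delta)^{[i]}$. Since $P$ is strictly causal, $\varphi$ is a polynomial of degree at most $h$. It satisfies $|\varphi^{(J-1)}(0)|\ge S_0^{-J}/\Lambda$. We apply Markov's inequality $J-1$ times on $[0,S_1]$, where $2h^2/S_1=1/(3S_0)$, and get
\[ \max_{[0,S_1]}|\varphi|\ge(3S_0)^{J-1}S_0^{-J}/\Lambda\ge3^{J-1}\Lambda^{-3}\ge\Lambda^3 . \]
The same inequality gives $|\varphi'|\le\Lambda\max|\varphi|$ on this interval. So the maximum over the grid is at least $(1-\eps\Lambda)\Lambda^3\ge\Lambda^2$.
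\end{proof}

\subsection{Step 3: The Score of One Block}
\begin{proof}[Proof of Lemma~\ref{l:block}]
Pulse scores lie in $[-1,1]$, and switch scores in $[-\sqrt d,\sqrt d]$. Fix the draws and view the score as a function of $\xi^\theta$. By Lemmas~\ref{l:tree} and \ref{l:flow} it is $d^{3/2}e^{13h^2}$-Lipschitz, for the norm $\max_I|\cdot|$ in a switch block and for the supremum norm in a pulse block. By \eqref{e:large}, a change of $O(\eps)$ in $\xi^\theta$ moves the score by at most $1$. A change of $O(\eps\nu)$ moves it by at most $\eps/4$.

\emph{Second moment and the case $\theta=\theta^*$.} Condition on the history, the type of the block and $\sigma$. If $\xi^\theta$ is replaced by the fixed sequence $\xi$, both kinds of score have mean zero and second moment at most $1$. Since $\xi^\theta=\xi+O(\eps)$, we get $\E_bF^2\le4q+q$. Since $\xi^{\theta^*}=\xi+O(\eps\nu)$, we get $\E_bF\le2q\cdot\eps/4$ when $\theta=\theta^*$.

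Now let $\theta'=\theta^*$, so that $\Delta=\Delta^\theta$ and $\xi^\theta=\xi+\eps\Delta v+O(\eps\nu)$. Fix $\sigma$ and let $y=y^{b,\theta}$. Let $\rho'$ be the fraction of cells with $|Py_I|>20J^2/S$ and $\Phi(y_I)\ge1$. Let $\rho''$ be the fraction with $|Py_I|>20J^2/S$ and $\Phi(y_I)<1$. The mean of $\rho'+\rho''$ over $\sigma$ is $\rho_b(\theta,S)$.

\emph{Switch block.} By \eqref{e:frozen}, $v-v^0$ is $O(\eps)$ before cell $\tau$ and $\Gamma_b^\sigma\xi+O(\eps)$ from cell $\tau$ on. So $\xi_I^\theta=y_I+O(\eps\nu)$ in the cells before $\tau$. In the other cells, \eqref{e:cell} gives
\[ \xi_I^\theta=y_I+\eps P\xi_I+O(\eps\nu)=e^{\eps P}y_I+O(\eps\nu) \]
in the norm $|\cdot|$. By Lemma~\ref{l:flow}(2), we may apply Lemma~\ref{l:tree} with $Y_I=\Phi(y_I)$, $Y'_I=\Phi(e^{\eps P}y_I)$ and $\zeta=\eps/(6h^2S)$. The mean score is at least
\[ \frac{\eps d^{3/2}}{3072h^2S}\big(\rho'-e^{-d/128}\big)-\frac\eps4\ \ge\ \frac{\eps d^{3/2}}{3072h^2S}\,\rho'-\frac\eps2 . \]

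\emph{Pulse block.} Here $v-v^0$ equals the pulse up to $O(\eps)$. At a cost of $\eps/4$ in the score, we may replace $X$ by
\[ X_0+\eps\big((e^{sP}\Delta)^{[i]}\eta\big)_r=X_0+X_1+\eps g\eta_j . \]
In this expression $X_0$ is coordinate $r$ of $(e^{sP}y_I)_{t_0+i}$, and $X_1$ does not depend on $\eta_j$. Lemma~\ref{l:flow}(1) gives $|X_1|+\eps|g|\le1$. The average of the score over $\eta_j$ is
\[ \frac12\Big[\psi\Big(\frac{X_0+X_1+\eps|g|}{10}\Big)-\psi\Big(\frac{X_0+X_1-\eps|g|}{10}\Big)\Big]. \]
This is nonnegative, and it equals $\eps|g|/10$ if $|X_0|\le8$.

If $\rho''>0$, Lemma~\ref{l:flow}(3) shows that $|g|\ge\Lambda^2$ and that $|e^{sP}y_I|<4$ in each cell counted by $\rho''$. In such a cell, at least $\ell/2$ rounds $t$ have $\|(e^{sP}y_I)_t\|\le8$. At least $\ell/2-h\ge\ell/4$ of them have $t-i\in I$. The mean score is therefore at least $\eps\Lambda^2\rho''/40-\eps/4$.

Each type of block has probability $q$, and $\Lambda^2/40\ge d^{3/2}/(3072h^2S)$. Adding the two bounds and averaging over $\sigma$ completes the proof.
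\end{proof}

\subsection{Step 4: From Past Errors to Current Errors}
The tests bound the error of a surviving model along past directions. The following lemma turns this into a bound along its own direction.

\begin{lemma}\label{l:pot}
Let $\Delta^\theta\in\reals^r$ satisfy $\|\Delta^\theta\|\le R$. For $b\le\bar b$, let $\|\cdot\|_{b,\sigma}\le R\|\cdot\|$ be seminorms, and let $\beta\ge R^2$. Suppose $\sum_{b'<b}\E_{\sigma\sim p_{b'}}\|\Delta^\theta\|_{b',\sigma}\le\beta$ for every $b$ and every $\theta$ in the support of $p_b$. Then
\[ \sum_b\E_{\theta\sim p_b}\|\Delta^\theta\|_{b,\theta}\le8r\beta\log(1+\bar bR^2/\beta). \]
\end{lemma}
\begin{proof}
Divide the vectors by $R$ and multiply the seminorms by $R/\beta$. Now $\|\Delta^\theta\|\le1$, the hypothesis holds with bound $1$, and the seminorms are at most $\mu\|\cdot\|$ with $\mu=R^2/\beta\le1$. By the Hahn--Banach theorem there are vectors $\phi_{b,\sigma}$ with $|\langle\phi_{b,\sigma},\cdot\rangle|\le\|\cdot\|_{b,\sigma}$ and $\langle\phi_{b,\sigma},\Delta^\sigma\rangle=\|\Delta^\sigma\|_{b,\sigma}$. Write $\|z\|_V^2=z^\top Vz$. With the convention $0/0=0$, define
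\[ V_1=I,\qquad V_{b+1}=V_b+\E_{\sigma\sim p_b}\frac{\phi_{b,\sigma}\phi_{b,\sigma}^\top}{\|\phi_{b,\sigma}\|_{V_b^{-1}}},\qquad a_b=\E_{\sigma\sim p_b}\|\phi_{b,\sigma}\|_{V_b^{-1}}\le1 . \]
For $b'<b$ we have $|\langle\phi,z\rangle|\le\|\phi\|_{V_{b'}^{-1}}\|z\|_{V_b}$. Hence every $z$ satisfies
\[ \|z\|_{V_b}^2\le\|z\|^2+\|z\|_{V_b}\sum_{b'<b}\E_{\sigma\sim p_{b'}}\|z\|_{b',\sigma}. \]
This gives $\|\Delta^\theta\|_{V_b}\le2$ on the support of $p_b$, so $\E_{\theta\sim p_b}\|\Delta^\theta\|_{b,\theta}\le2a_b$. It also gives $\|z\|_{V_{\bar b+1}}\le1+\bar b\mu$ for unit vectors $z$. Finally,
\[ \det V_{b+1}/\det V_b\ge1+\mathrm{tr}\big(V_b^{-1}(V_{b+1}-V_b)\big)=1+a_b\ge e^{a_b/2}. \]
Therefore $2\sum_ba_b\le4\log\det V_{\bar b+1}\le8r\log(1+\bar b\mu)$.
\end{proof}

\section{Lower Bounds}
The first part below shows that Theorem~\ref{t:main} is optimal up to the power of $\log\log T$. It uses the multi-scale walk of \cite{ddkp}. The second part shows that Theorem~\ref{t:single} with $\alpha=0$ is optimal for adaptive costs. Auxiliary notation in this section is local to it.

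\begin{theorem}\label{t:lower}
Let $m=n=3$, $\kappa=4$, $\gamma=1/2$, $k=1$ and $W=6$, and let $G$ be a suitable absolute constant. For every algorithm and all sufficiently large $T$:
\begin{enumerate}
\item Some instance satisfying Assumptions \ref{a:1}, \ref{a:2} and \ref{a:3} forces regret $\Omega(T^{2/3}/\log T)$ with probability at least $1/3$.
\item If $c_t$ may depend on $u_1,\dots,u_{t-1}$, some adversary with fixed perturbations forces regret $\Omega(T^{2/3})$ on the realized costs with probability at least $1/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Draw $\chi\in\{\pm1\}$ uniformly, and let $\epsilon\le1/2$. Take $A=0$, $B=I+\chi\epsilon e_3e_2^\top$, $\KK=0$ and $w_t=(1,0,\omega_t)$. Assumption~\ref{a:3} holds. The benchmark $K=\chi e_2e_1^\top$ lies in $\mathcal K$, with $Q=\mathrm{diag}(1,4,4)$. It plays $0$ in round $1$ and $-\chi e_2$ afterwards.

Let $o(a)=(|a|-1)_+$. Write $a_t=u_t^{(2)}$, $\bar a_t=\psi(a_t)$ and $o_t=o(a_t)$, with $a_0=0$. All sums below run over $1\le t<T$. The cost is
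\[ c_t(x,u)=x^{(3)}+|u^{(3)}|+3o(u^{(2)})+o(u^{(2)})^2+c'_t(x,u), \]
where $c'_t$ is chosen separately in each part. Since $x^{(3)}_{t+1}=u_t^{(3)}+\chi\epsilon a_t+\omega_t$, the terms other than $c_t'$ contribute at least $\epsilon\sum(1+\chi\bar a_t)+\sum(2o_t+o_t^2)-1$ to the regret.

The noise is $\omega_t=\Pi_t(\omega)+\sigma g_t$, where $\Pi_t$ is a linear function of the earlier terms of a sequence. The $g_t$ are independent with density $f(g)=\cos^2(\pi g/2)$ on $[-1,1]$. Let $\mathcal E=\sum(a_t-\Pi_t(a))^2$. In each part we find a number $H$ such that
\begin{equation}\label{e:lb}
\regret\ge\epsilon\sum(1+\chi\bar a_t)+\mathcal E/H-\sqrt T-2 .
\end{equation}

\emph{Fixed costs.} Take $c'_t=|u^{(2)}-x^{(2)}|$, which adds at least $\sum|a_t-a_{t-1}|-1$ to the regret. Let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Put $D=\lceil\log_2T\rceil$, $\Pi_t(a)=a_{t^-}$, $\omega_0=0$ and $\sigma=1/D$. Then $|\omega_t|\le1$. Each integer lies in at most $D$ of the intervals $(t^-,t]$, and equals $t^-$ for at most $D$ values of $t$. Also $(a_t-a_s)^2\le6|a_t-a_s|+3o_t^2+3o_s^2$. Hence $\mathcal E\le6D\sum(|a_t-a_{t-1}|+o_t^2)$, and \eqref{e:lb} holds with $H=6D$.

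\emph{Adaptive costs.} Let $\eta=T^{-1/2}$, $\sigma=1$, $\Pi_1=0$ and $\Pi_{t+1}(a)=(1-\eta)\Pi_t(a)+\eta a_t$. Then $\omega_t=g_t+\eta(g_1+\dots+g_{t-1})$. By Kolmogorov's maximal inequality, $\max_t|\omega_t|\le5$ with probability at least $15/16$.

Put $\mu_t=\Pi_t(\bar a)$ and $s_t=\bar a_t-\mu_t\in[-2,2]$, with $s_0=0$. Take $c'_t=s_{t-1}x^{(2)}$. This adds at least $\sum s_t(\bar a_t+\chi)-2\sum o_t-1$ to the regret. Since $\mu_{t+1}=\mu_t+\eta s_t$,
\[ \sum s_t(\bar a_t+\chi)=\Big(1-\frac\eta2\Big)\sum s_t^2+\frac{(\mu_T+\chi)^2-1}{2\eta}\ge\frac12\sum s_t^2-\frac{\sqrt T}2 . \]
The map $\Pi$ has operator norm at most $1$ on $\ell_2$, so $\mathcal E\le2\sum s_t^2+8\sum o_t^2$. Thus \eqref{e:lb} holds with $H=8$.

\emph{Indistinguishability.} Set $\epsilon=\frac1{10}(\sigma^2/(HT))^{1/3}$ and fix the learner's random seed. Its only information about $\chi$ is the sequence $\omega_t+\chi\epsilon a_t$, or equivalently the sequence $\sigma g_t+\chi\epsilon(a_t-\Pi_t(a))$. Stop this sequence just before the observation at which the running sum in $\mathcal E$ would exceed $H\epsilon T$.

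The Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}$. Since $\|(\sqrt f)'\|_2^2=\pi^2/4$, the affinity between $f$ and its translate by $s$ is at least $1-\pi^2s^2/8$. So the conditional laws of observation $t$ under $\chi=\pm1$ have affinity at least $1-5\epsilon^2(a_t-\Pi_t(a))^2/\sigma^2$. Backward induction on $t$ shows that, from any history with unused budget $E$, the laws of the remaining observations have affinity at least $1-5\epsilon^2E/\sigma^2$. The stopped sequences therefore have affinity at least $1-5H\epsilon^3T/\sigma^2=1-1/200$. Their total variation distance is at most $\sqrt{2/200}=1/10$.

Let $\mathcal B_\chi$ be the event that the sequence is stopped or $\chi\sum\bar a_t\ge0$. The events $\mathcal B_1$ and $\mathcal B_{-1}$ are determined by the stopped sequence and cover all outcomes. So $\mathcal B_\chi$ has probability at least $0.45$. On this event, \eqref{e:lb} gives $\regret\ge\epsilon(T-1)-\sqrt T-2$. This is $\Omega(T^{2/3}/\log T)$ in the first part and $\Omega(T^{2/3})$ in the second. Discarding the outcomes with $\max_t|\omega_t|>5$ leaves probability above $1/3$. By averaging, some fixed $(\chi,\omega)$ has the stated property.
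\end{proof}

\section{Conclusions}
The $T^{2/3}$ bound for nonstochastic control of an unknown system can be improved without restricting the perturbations or the convex costs. The minimax regret lies between $T^{2/3}/\log T$ and $T^{2/3}(\log\log T)^{14}/\log T$, up to constants, and it rises to $T^{2/3}$ if the costs may adapt to the learner. We have not optimized the exponent $14$, and we do not know whether some power of $\log\log T$ is necessary.

\end{document}
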